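# Minimax Lower Bounds for Bivariate Additive Models Whose Variance Vanishes on a Curve

Claude

*Autonomous unpublished manuscript*

Wand (1999, *J. Multivariate Anal.* **70**, 57–65) obtained independent normal limits for local polynomial backfitting estimators, at the usual nonparametric rate, under a general variance function. We determine how far this can be improved in a model with two predictors, normal errors and components having $\beta\ge2$ bounded derivatives, when the variance is the square of a smooth scale function that changes sign across a curve. Consider an interior zero of the scale function at which neither partial derivative vanishes, and which shares no coordinate with another zero. There the minimax mean squared error of each component is asymptotic to an explicit multiple of $n^{-1}\log n$. A weighted backfitting estimator attains this bound without knowing the variance, and its components have limiting correlation $-1$. Knowledge of the other component would reduce the risk by a power of $n$. For a uniform design and a one-parameter family of known trigonometric scale functions we also find the exact order of the minimax risk. When $\beta=2$ it is $n^{-1}\log n$ for rational parameter values and $n^{-32/27}$ for badly approximable ones.

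AMS subject classifications: primary 62G08; secondary 62C20, 62E20.

Key words and phrases: backfitting; Diophantine approximation; heteroskedasticity; oracle property; van Trees inequality.

## 1. INTRODUCTION

An additive model restricts the conditional mean of the response but leaves its variance free. For instance, a random sensitivity $\varepsilon$ to the gap between two prices leads to

$$\texttt{demand}=\alpha+m_1(\texttt{price}_1)+m_2(\texttt{price}_2)+(\texttt{price}_1-\texttt{price}_2)\,\varepsilon .$$

The variance here is a polynomial, and it vanishes where the prices agree.

Building on Opsomer and Ruppert (1997), Wand (1999) gave a joint central limit theorem for backfitting that places no lower bound on the variance function $v$. For components with $\beta$ derivatives, the estimators are asymptotically independent. The $j$th has bias $O(h^\beta)$ and variance proportional to $(nh)^{-1}E\{v(X)\mid X_j=x_j\}$. The resulting squared error is of order $n^{-2\beta/(2\beta+1)}$, and a curve of zeros of $v$ does not change this order.

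When $v$ is bounded away from zero the rate is optimal (Stone, 1980), and only constants can be improved. Efromovich (2013), the closest work that we know, finds the sharp constant for integrated risk when a positive scale function depends on the other predictors. A second line of work shows that a component can be estimated as well as if the others were known (Mammen, Linton, and Nielsen, 1999; Horowitz, Klemelä, and Mammen, 2006; Gregory, Mammen, and Wahl, 2016). For homoskedastic errors this oracle property holds in the minimax sense as well.

We show that the rate, the independence and the oracle property all change when $v$ vanishes on a curve. Take the model displayed above, with predictors uniform on the unit square, standard normal $\varepsilon$ and $\beta=2$. At an interior point $(z,z)$ the minimax risk for either component is

$$\{1+o(1)\}\,\frac{\log n}{8\pi^2n}.$$

This compares with $n^{-4/5}$ from Wand's theorem and $n^{-4/3}$ for an oracle. Estimators of the two components whose errors are uncorrelated lose at least a factor of two in total risk.

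When several branches of the curve share coordinates, small divisors can enter. They are familiar from the Dirichlet problem for the wave equation, whose solutions are additive functions (John, 1941), and Johnstone and Raimondo (2004) showed that they govern boxcar deconvolution. We give an example in which they determine the minimax rate for an additive component.

The model and a weighted estimator are defined in Section 2, and the results are stated in Section 3. Proofs are in the Appendix.

## 2. WEIGHTED BACKFITTING ESTIMATORS

We observe $n$ independent copies $(X_i,Y_i)$ from the model

$$Y_i=\alpha+m_1(X_{1i})+m_2(X_{2i})+\sigma(X_i)\varepsilon_i .$$

The design density $f$ is continuous and positive on $[0,1]^2$, and the errors are standard normal and independent of the design. The function $\sigma$ is smooth and may change sign. Put $v=\sigma^2$, and write $\sigma_1,\sigma_2$ for the partial derivatives of $\sigma$.

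Fix an integer $\beta\ge2$ and $B>0$. Let $\mathcal F$ be the class of regression functions with

$$|\alpha|\le B,\qquad E\,m_j(X_{ji})=0,\qquad \|m_j^{(r)}\|_\infty\le B\quad(0\le r\le\beta,\ j=1,2).$$

The minimax risk at $z_1$ is

$$R_n=\inf_T\sup_{\mathcal F}E\{T-m_1(z_1)\}^2,$$

where the estimator $T$ may depend on $f$ and $\sigma$. The oracle risk $R_n^\circ$ is defined in the same way, except that $T$ may also depend on $\alpha$ and $m_2$.

An interior point $z=(z_1,z_2)$ is a *regular zero* if $\sigma(z)=0$ and $\sigma_1(z)\sigma_2(z)\ne0$. It is *solitary* if, in addition, $\sigma$ has no other zero on the lines $x_1=z_1$ and $x_2=z_2$ in the closed square. For a regular zero define

$$\kappa=\frac{f(z)}{|\sigma_1(z)\sigma_2(z)|},\qquad V_n=\frac{\log n}{4\pi^2\beta\kappa\,n}.$$

Our estimator combines estimated weights, as in Carroll (1982), with the resmoothing of an undersmoothed fit, as in Horowitz, Klemelä, and Mammen (2006). Divide each axis into $\lceil n^{2/5}\rceil$ equal intervals, which divides the square into cells. Let $\mathcal G$ be the space of functions $g_1(x_1)+g_2(x_2)$ with each $g_j$ affine on each interval. Put $\eta=n^{-1/4}$ and $h=n^{-1/(2\beta)}$. Let $K$ be a kernel of order $\beta$, and write $K_h=h^{-1}K(\cdot/h)$.

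(i) Set aside $\lfloor n/\log n\rfloor$ observations. Let $\hat v(x)$ be the sample variance of their responses in the cell containing $x$, or zero if there are fewer than two.

(ii) Using the other $n'$ observations, minimize $\sum_i\{Y_i-g(X_i)\}^2/\{\hat v(X_i)+\eta^2\}$ over $g\in\mathcal G$. Call a minimizer $\hat g$.

(iii) Let $\hat m_j(z_j)$ be $L_j(\hat g)$ truncated to $[-\log n,\log n]$, where

$$L_j(g)=\int K_h(x-z_j)g_j(x)\,dx-\frac1{n'}\sum_i g_j(X_{ji}).$$

Step (ii) is backfitting with two weighted projection smoothers. Neither $f$ nor $\sigma$ is used.

## 3. LOWER BOUNDS AND CENTRAL LIMIT THEOREM

The conditions of Section 2 are listed in the Appendix as (A.1)–(A.4).

**THEOREM 1.** *Assume* (A.1)–(A.3), *and let $z$ be a solitary zero. For all real $a_1,a_2$,*

$$\liminf_{n\to\infty}V_n^{-1}\inf_T\sup_{\mathcal F}E\{T-a_1m_1(z_1)-a_2m_2(z_2)\}^2\ge(a_1-a_2)^2 .$$

**THEOREM 2.** *Assume* (A.1)–(A.4), *let $z$ be a regular zero, and put $D_j=\hat m_j(z_j)-m_j(z_j)$. Then*

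$$\sup_{\mathcal F}ED_j^2\le\{1+o(1)\}V_n,\qquad \sup_{\mathcal F}E(D_1+D_2)^2=O(n^{-1}).$$

*If $z$ is solitary, then $R_n\sim V_n$ and, for every member of $\mathcal F$,*

$$V_n^{-1/2}\begin{bmatrix}D_1\\D_2\end{bmatrix}\xrightarrow[D]{}N\left(0,\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right).$$

**PROPOSITION 1.** *Assume* (A.1)–(A.3). *Suppose that the line $x_1=z_1$ contains a regular zero, and that $\sigma_2\neq0$ at every zero on that line. Then $R_n^\circ\asymp n^{-2\beta/(\beta+1)}$.*

*Remark 1.* A square of side $t$ around $z$ holds about $nt^2$ observations with variance about $t^2$. An increment of $m_1$ at scale $t$ can therefore be estimated with variance of order $1/n$, whatever $t$ is. The logarithm counts the scales between $h$ and $1$. This is why $\beta$ affects only the constant in $V_n$, and why $B$ does not appear.

*Remark 2.* At a solitary zero, suppose that two estimators have errors with $\sup_{\mathcal F}|E(D_1D_2)|=o(V_n)$. Theorem 1 with $(a_1,a_2)=(1,-1)$ gives $\sup_{\mathcal F}E(D_1^2+D_2^2)\ge\{4-o(1)\}V_n$. Theorem 2 achieves $\{2+o(1)\}V_n$. Thus uncorrelated errors are incompatible with efficiency.

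*Remark 3.* Proposition 1 is essentially a univariate result, akin to those of Gaïffas (2005) for degenerate designs. Together with Theorem 1 it shows that $R_n/R_n^\circ$ can grow like a power of $n$. This happens even with independent uniform predictors and equally smooth components.

We now drop the requirement that the zero be solitary. Let

$$f\equiv1,\qquad \sigma(x)=\cos2\pi(x_2-x_1)-\cos\pi\theta,\qquad 0<\theta<1. \tag{1}$$

The zeros lie on the lines $x_2=x_1\pm\theta/2$ modulo $1$. Write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer, and put

$$s=\frac{2\beta+1}{\beta+1},\qquad \lambda_k=nk+n^s\|k\theta\|_{\mathbb Z}^2,\qquad H(Q)=\sum_{k=1}^Q\lambda_k^{-1}.$$

**THEOREM 3.** *Assume* (1), (A.2) *and* (A.3), *and fix $z_1\in(0,1)$. Let $Q_n$ be the least positive integer $Q$ with $H(Q)\ge Q^{-2\beta}$. Then $R_n\asymp Q_n^{-2\beta}$.*

The type of an irrational $\theta$ is $\tau=\limsup_k\log(1/\|k\theta\|_{\mathbb Z})/\log k\in[1,\infty]$. The number $\theta$ is badly approximable if $\inf_k k\|k\theta\|_{\mathbb Z}>0$. Define

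$$e_0=\begin{cases}32/27,&\beta=2,\\ \beta(2\beta+1)/(\beta+1)^2,&\beta\ge3,\end{cases}\qquad e(\tau)=\max\left\{\frac{\beta s}{\beta+\tau},\frac{2\tau+s}{2\tau+1}\right\},\qquad e(\infty)=1.$$

**COROLLARY 1.** *In the setting of Theorem 3, $\liminf n^{e_0}R_n>0$ for every $\theta$. Moreover:*

(i) *if $\theta$ is rational, then $R_n\asymp n^{-1}\log n$;*

(ii) *if $\theta$ is badly approximable, then $R_n\asymp n^{-e_0}$;*

(iii) *if $\theta$ is irrational of type $\tau$, then $\limsup\log R_n/\log n=-\min\{e_0,e(\tau)\}$.*

*Remark 4.* Almost every $\theta$ has type $1$, and $e(1)\ge e_0>1$. Hence for almost every $\theta$ we have $R_n=n^{-e_0+o(1)}$, which is faster than the parametric rate. Since $e_0<2\beta/(\beta+1)$, the oracle rate is attained for no $\theta$. When $\beta=2$ the minimum in (iii) is $\min\{32/27,\,1+2/(6\tau+3)\}$.

*Remark 5.* The upper bounds in Proposition 1 and Theorem 3 use knowledge of $\sigma$, and the latter also uses the uniform design. We do not prove adaptive versions of them, and we do not treat more than two predictors.

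## APPENDIX

*Assumptions.*

(A.1) The density $f$ is continuous and positive on $[0,1]^2$.

(A.2) The $\varepsilon_i$ are standard normal and independent of the $X_i$. The function $\sigma$ is infinitely differentiable on $[0,1]^2$.

(A.3) The integer $\beta\ge2$ and the bound $B>0$ are fixed.

(A.4) The kernel $K$ is bounded and compactly supported, $\int K=1$, and $\int u^rK(u)\,du=0$ for $1\le r<\beta$.

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the member of $\mathcal F$. We take $n$ large, set $0/0=0$, and write $\hat a(\omega)=\int a(x)e^{-i\omega x}dx$ for Fourier transforms.

The lower bounds use the van Trees inequality (see Gill and Levit, 1995) in a direction that may depend on the design.

**LEMMA 1.** *Let the regression function be $\mu_t=\sum_{i=0}^Nt_i\varphi_i$ with $|t_i|\le b_i$, where each $\varphi_i$ vanishes almost everywhere on $\{v=0\}$. Let $(a_0,\dots,a_N)$ be a function of the design with $a_0=1$. Every estimator $T$ satisfies*

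$$\sup_tE(T-t_0)^2\ge E\left\{\sum_{l=1}^n\frac{\mu_a(X_l)^2}{v(X_l)}+\pi^2\sum_{i=0}^N\frac{a_i^2}{b_i^2}\right\}^{-1}.$$

*Proof.* We may assume that $T$ is bounded. Give the $t_i$ independent priors with densities $b_i^{-1}\cos^2\{\pi t_i/(2b_i)\}$, whose Fisher informations are $\pi^2/b_i^2$. Condition on the design and discard the uninformative observations with $v=0$. Let $S$ be the derivative, in direction $a$, of the log joint density of $(t,Y)$. Integration by parts gives $E\{(T-t_0)S\}=1$, and $ES^2$ is the expression in braces. Apply the Cauchy–Schwarz inequality and average over the design. ∎

*Local coordinates.* Let $z$ be a regular zero and put $I_\delta=[z_1-\delta,z_1+\delta]$. Near $z$ the zero set is the graph of a smooth function $\gamma$ with $|\gamma'(z_1)|=|\sigma_1(z)/\sigma_2(z)|$. Substitute $(x_1,x_2)=(x,\gamma(y))$. On $I_\delta^2$ we have $\sigma=(x-y)\{\sigma_1(z)+O(\delta)\}$. Hence, for every $\eta\ge0$,

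$$\frac{f\,dx_1dx_2}{v+\eta^2}=\{1+o_\delta(1)\}\,\kappa\,W(x-y)\,dx\,dy,\qquad W(u)=\frac1{u^2+\bar\eta^2}. \tag{2}$$

Here $\bar\eta=\eta/|\sigma_1(z)|$, and $o_\delta(1)\to0$ uniformly as $\delta\to0$.

For $a,b\in L^2(\mathbb R)$ let $\mathcal E(a,b)=\iint_{\mathbb R^2}\{a(x)+b(y)\}^2W(x-y)\,dx\,dy$. If $\eta>0$, then $\hat W(\omega)=\pi e^{-\bar\eta|\omega|}/\bar\eta$, so

$$\mathcal E(a,b)=\frac1{4\bar\eta}\int\left\{(1+e^{-\bar\eta|\omega|})|\hat a+\hat b|^2+(1-e^{-\bar\eta|\omega|})|\hat a-\hat b|^2\right\}d\omega . \tag{3}$$

By monotone convergence, $\mathcal E(a,-a)=\int|\omega||\hat a|^2d\omega$ when $\eta=0$.

Let $\zeta_\delta$ be a smooth function with values in $[0,1]$ that equals $1$ on $I_{\delta/4}$, vanishes outside $I_{\delta/2}$, and has $|\zeta_\delta'|\le8/\delta$. Then, with an absolute constant $C$,

$$\mathcal E(\zeta_\delta a,\zeta_\delta b)^{1/2}\le\left[\iint_{I_\delta^2}\{a(x)+b(y)\}^2W\right]^{1/2}+C\left\{\frac1\delta\int_{I_\delta}(a^2+b^2)\right\}^{1/2}. \tag{4}$$

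To see this, on $I_\delta^2$ write

$$\zeta_\delta(x)a(x)+\zeta_\delta(y)b(y)=\zeta_\delta(y)\{a(x)+b(y)\}+\{\zeta_\delta(x)-\zeta_\delta(y)\}a(x).$$

Outside $I_\delta^2$, at most one term on the left is nonzero, and then $|x-y|\ge\delta/2$.

*Proof of Theorem 1.* Take $\eta=0$ and $Q=n^{1/(2\beta)}$, and put

$$G_0(x)=\int_1^Q\frac{\cos\omega(x-z_1)}{\omega}\,d\omega .$$

Then $|\hat G_0(\omega)|=\pi/|\omega|$ for $1<|\omega|<Q$, and $\hat G_0=0$ almost everywhere else. Consequently

$$G_0(z_1)=\|G_0\|_\infty=\log Q,\qquad\|G_0\|_2^2\le\pi,\qquad\mathcal E(G_0,-G_0)=2\pi^2\log Q,$$

and $\|G_0^{(r)}\|_\infty\le Q^r$ for $r\ge1$.

Fix a small $\delta$. Because $z$ is solitary, there is a $\delta'<\delta$ such that $|\sigma|$ is bounded below at all points outside $I_\delta\times\gamma(I_\delta)$ that have $x_1\in I_{\delta'}$ or $x_2\in\gamma(I_{\delta'})$. Set

$$G=\zeta_{\delta'}G_0,\qquad g(x)=G(x_1)-G\{\gamma^{-1}(x_2)\},$$

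where the second term is extended by zero. The part of $\int g^2f/v$ outside $I_\delta\times\gamma(I_\delta)$ is $O(\|G_0\|_2^2)$. Inside that rectangle we use (2), and then (4) at scale $\delta'$. This gives

$$\int\frac{g^2f}{v}\le\{1+o_\delta(1)+o(1)\}\,2\pi^2\kappa\log Q,\qquad\frac{g^2}{v}\le CQ^2, \tag{5}$$

where the second bound follows from $\|G'\|_\infty\le CQ$.

Move the means of the two components into $\alpha$. Then $tg\in\mathcal F$ for $|t|\le cQ^{-\beta}$, and at $tg$ the estimand equals $t\{(a_1-a_2)\log Q+O(1)\}$. For $a_1\ne a_2$, Lemma 1 and Jensen's inequality bound the risk below by

$$\frac{\{(a_1-a_2)\log Q+O(1)\}^2}{n\int g^2f/v+CQ^{2\beta}}.$$

Since $Q^{2\beta}=n$, the result follows from (5) on letting $n\to\infty$ and then $\delta\to0$. ∎

For the upper bound, return to $\eta=n^{-1/4}$ and note that $\eta\le h$. Write

$$\|g\|_\eta^2=\int\frac{g^2f}{v+\eta^2},\qquad\Lambda_j(g)=\int K_h(x-z_j)g_j(x)\,dx .$$

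**LEMMA 2.** *Let $z$ be a regular zero. Uniformly over square integrable $g=g_1(x_1)+g_2(x_2)$ with $\int_0^1g_1=0$,*

$$\Lambda_1(g)^2\le\{1+o(1)\}\,nV_n\|g\|_\eta^2,\qquad|\Lambda_1(g)+\Lambda_2(g)|\le C\|g\|_\eta .$$

*Proof.* Let $\|g\|_\eta=1$, so that $\|g_1\|_2^2+\|g_2\|_2^2=\int g^2\le C$. Work in the local coordinates and put $\tilde g_2=g_2\circ\gamma$. We localize by De Giorgi's device of choosing a good annulus.

Fix a small $\delta$ and an integer $J$. The frames $I_{\delta'}^2\setminus I_{\delta'/2}^2$, for $\delta'=2^{-i}\delta$ and $0\le i<J$, are disjoint. By (2), one of them has $\iint g^2W\le C/J$. On this frame $W\ge c/\delta'^2$.

Let $A=I_{\delta'}\setminus I_{\delta'/2}$, and let $c_1,c_2$ be the averages of $g_1,\tilde g_2$ over $A$. Apply Jensen's inequality on $A\times I_{\delta'}$, on $I_{\delta'}\times A$ and on $A^2$. It shows that each of

$$\frac1{\delta'}\int_{I_{\delta'}}(\tilde g_2+c_1)^2,\qquad\frac1{\delta'}\int_{I_{\delta'}}(g_1+c_2)^2,\qquad(c_1+c_2)^2$$

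is at most $C/J$, with $C$ independent of $\delta$ and $J$. Put $a=\zeta_{\delta'}(g_1-c_1)$ and $b=\zeta_{\delta'}(\tilde g_2+c_1)$. By (2) and (4),

$$\mathcal E:=\mathcal E(a,b)\le\{1+o_\delta(1)+CJ^{-1/2}\}/\kappa . \tag{6}$$

From here on $O(1)$ terms may depend on $\delta$ and $J$. In particular $|c_1|+\|a\|_2+\|b\|_2=O(1)$.

By (3), $\|a+b\|_2^2\le C\eta$. Also, (3), the Cauchy–Schwarz inequality and the bound $u/(1-e^{-u})\le1+u$ give, for $r\in L^1\cap L^2$,

$$\left|\int r(a-b)\right|\le O(\|r\|_1)+\left\{\frac{\mathcal E}{\pi^2}\int_{|\omega|>1}\left(\frac1{|\omega|}+\bar\eta\right)|\hat r|^2d\omega\right\}^{1/2}. \tag{7}$$

The first term accounts for the frequencies $|\omega|\le1$.

Let $r_1(x)=K_h(x-z_1)$ and $r_2(y)=K_h\{\gamma(y)-z_2\}|\gamma'(y)|$. Both integrate to $1$, are bounded by $C/h$, and are supported within $Ch$ of $z_1$. Thus

$$|\hat r_1|\le1+Ch|\omega|,\qquad|\hat r_1-\hat r_2|\le Ch|\omega|,\qquad\int|\hat r_j|^2\le C/h .$$

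Split the integral in (7) at $|\omega|=1/h$. It is at most $2\log(1/h)+O(1)$ for $r=r_1$, and it is $O(1)$ for $r=r_1-r_2$. In addition, $|\int r_j(a+b)|\le C(\eta/h)^{1/2}\le C$. Finally,

$$\Lambda_1=c_1+\tfrac12\int r_1(a+b)+\tfrac12\int r_1(a-b),$$

$$\Lambda_1+\Lambda_2=\tfrac12\int(r_1+r_2)(a+b)+\tfrac12\int(r_1-r_2)(a-b).$$

Hence $\Lambda_1+\Lambda_2=O(1)$ and $|\Lambda_1|\le\{\mathcal E\log(1/h)/(2\pi^2)\}^{1/2}+O(1)$. Now use (6) and $nV_n=\log(1/h)/(2\pi^2\kappa)$. Let $n\to\infty$, and then let $J\to\infty$ and $\delta\to0$. ∎

*Proof of Theorem 2.* Summing over the $n'$ observations of step (ii), define

$$\langle g,g'\rangle_n=\frac1{n'}\sum_i\frac{g(X_i)g'(X_i)}{\hat v(X_i)+\eta^2}.$$

In each subsample, every cell has expected count at least $cn^{1/5}/\log n$. Apply Bernstein's inequality in every cell to the sample moments of degree at most two of the rescaled predictors and of the errors. Outside an event of probability $O(n^{-2})$, all of these moments are within $o(1)$ of their population values, and the counts have relative error $o(1)$. The truncation in step (iii) makes the exceptional event negligible for mean squared errors, so we work outside it.

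In the cell containing $x$, the responses equal a constant plus $\sigma(x)\varepsilon_i+O\{n^{-2/5}(1+|\varepsilon_i|)\}$. The sample standard deviation is a seminorm, so

$$\hat v(x)^{1/2}=|\sigma(x)|\{1+o(1)\}+O(n^{-2/5}).$$

Since $n^{-2/5}=o(\eta)$, and members of $\mathcal G$ are affine on each cell, we obtain uniformly

$$\hat v+\eta^2=\{1+o(1)\}(v+\eta^2),\qquad\|g\|_n=\{1+o(1)\}\|g\|_\eta\quad(g\in\mathcal G). \tag{8}$$

The same moment bounds give $|n'^{-1}\sum_ig_j(X_{ji})|\le C\|g_j\|_2$ for $g\in\mathcal G$.

The functional $L_j$ is unchanged when a constant is moved between $g_1$ and $g_2$. Let $w_j\in\mathcal G$ represent it with respect to $\langle\cdot,\cdot\rangle_n$. Then $L_j(\hat g)=\langle w_j,Y\rangle_n$. By Lemma 2 and (8),

$$\|w_j\|_n^2\le\{1+o(1)\}nV_n\quad(j=1,2),\qquad\|w_1+w_2\|_n\le C. \tag{9}$$

Let $\mu$ be an additive function whose components have second derivatives bounded by $A$. Its piecewise linear interpolant is uniformly within $CAn^{-4/5}$ of it, and so is within $CAn^{-4/5}/\eta$ in the norm $\|\cdot\|_n$. Therefore

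$$\langle w_j,\mu\rangle_n=L_j(\mu)+O\{An^{-11/20}(\log n)^{1/2}\}. \tag{10}$$

For $\mu\in\mathcal F$ we have $L_j(\mu)=m_j(z_j)+O(h^\beta)-n'^{-1}\sum_im_j(X_{ji})$. Since $h^\beta=n^{-1/2}$, the difference

$$L_j(\hat g)-m_j(z_j)-\langle w_j,\sigma\varepsilon\rangle_n$$

has mean square $O(1/n)$. Given the design and the first subsample, $\langle w,\sigma\varepsilon\rangle_n$ is centred normal with variance at most $\{1+o(1)\}\|w\|_n^2/n$. The truncation changes each estimate by $o(1/n)$ in mean square. Thus (9) gives both risk bounds.

Now let $z$ be solitary. Then $R_n\sim V_n$ by Theorem 1. Let $s_n^2$ be the conditional variance of $\langle w_1,\sigma\varepsilon\rangle_n$, and take $g$ from the proof of Theorem 1, where $Q=1/h$. Its second derivatives are $O(Q^2)=O(n^{1/2})$. By (10) and the Cauchy–Schwarz inequality,

$$\{\log Q+O_P(1)\}^2=\langle w_1,g\rangle_n^2\le s_n^2\sum_i\frac{g(X_i)^2}{v(X_i)} .$$

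By (5) and Chebyshev's inequality, the sum is at most $\{1+o_\delta(1)+o_P(1)\}2\pi^2\kappa n\log Q$. As $\delta$ is arbitrary, this and (9) give $s_n^2/V_n\to_P1$. Hence $V_n^{-1/2}D_1\to_DN(0,1)$. Since $D_1+D_2=o_P(V_n^{1/2})$, the joint limit follows. ∎

In the remaining proofs put

$$\ell=n^{-1/(\beta+1)},\qquad\rho=\ell^\beta,\qquad M=n^s,$$

so that $n\ell\rho=1$ and $M=n/\rho=1/(\ell\rho^2)$.

**LEMMA 3.** *Let the line $y=x+t$ meet the interior of a closed rectangle $D$, and put $u=y-x-t$. Suppose that on $D$ the design density is bounded below, $|\sigma|\le C|u|$, and the regression function $\mu$ has bounded derivatives of orders $0,\dots,\beta$. Then there are a $\delta_0>0$ and an estimator $\tilde\mu$ such that*

$$E\{\tilde\mu(x,y)-\mu(x,y)\}^2\le C(u^2+\rho^2)$$

*at all points of $D$ with $|u|\le\delta_0$.*

*Proof.* Take $\delta_0$ small. For each $j\ge0$ with $2^j\ell\le\delta_0$, choose an interval $I$ of length $2^j\ell$, within distance $\rho$ of $x$, such that the parallelogram $\{x'\in I,\ |u'-u|\le\rho\}$ lies in $D$. Cut it by vertical lines into $2\beta-1$ equal parts, and keep the $\beta$ alternate ones. The probability that one of them is empty is at most $\beta\exp(-c2^j)$.

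Take the first $j$ for which none is empty, and select from each part the observation with the smallest index. Interpolate these responses by a polynomial of degree $\beta-1$ in $x'$, and evaluate it at $x$. The Lagrange weights are bounded. Given the design, the variance is therefore at most $C(u^2+\rho^2)$, and the bias is at most $C\{(2^j\ell)^\beta+\rho\}\le C2^{j\beta}\rho$.

If no $j$ works, set $\tilde\mu=0$. This has probability at most $\beta\exp(-c/\ell)$. Averaging over $j$ proves the bound. ∎

*Proof of Proposition 1.* Lemma 3, applied in the local coordinates at the regular zero $z$, estimates $\mu(z)$ with risk $O(\rho^2)$. The oracle then subtracts $\alpha+m_2(z_2)$.

For the lower bound take a function $\varphi(x_1)$, supported within $\ell$ of $z_1$, with $\varphi(z_1)=1$, $E\varphi(X_{1i})=0$ and $\|\varphi^{(r)}\|_\infty\le C\ell^{-r}$. Then $t\varphi\in\mathcal F$ for $|t|\le c\rho$. Since $\sigma_2\neq0$ at the zeros on the line,

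$$P\{|X_{1i}-z_1|\le\ell,\ |\sigma(X_i)|\le y\}\le C\ell y .$$

For a small $c'$, with probability at least $3/4$ no observation in this strip has $|\sigma|\le c'\rho$. The other observations contribute $O(n\ell/\rho)=O(\rho^{-2})$ to the expectation of $\sum_i\varphi(X_{1i})^2/v(X_i)$. So this sum is at most $C\rho^{-2}$ with probability at least $1/2$. Lemma 1 gives $R_n^\circ\ge c\rho^2$. ∎

**LEMMA 4.** *Let $U(Q)=\min\{Q^2/M,\ Q^{1/2}(nM)^{-1/2}\}$. For integers $2\le Q\le1/\rho$,*

$$cU(Q)\le H(Q)\le CU(Q)+C\sum_{i\ge0:\,2^i\le Q}\ \max_{k\le2^{-i}Q}\lambda_k^{-1}.$$

*Proof.* Let $\delta=\max\{2/Q,(nQ/M)^{1/2}\}\le1$. Some arc of length $\delta$ contains at least $Q\delta$ of the points $0,\theta,\dots,Q\theta$ modulo $1$, counted with multiplicity. Taking differences gives at least $Q\delta/2$ integers $1\le k\le Q$ with $\|k\theta\|_{\mathbb Z}\le\delta$. Each has $\lambda_k\le2M\delta^2$, so $H(Q)\ge Q/(4M\delta)\ge cU(Q)$.

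For the upper bound consider a block $P/2<k\le P$, where $P=2^{-i}Q\ge1$. By Dirichlet's theorem there are coprime $a,q$ with $1\le q\le2P$ and $|q\theta-a|\le1/(2P)$.

If $q$ does not divide $k$, then $\|k\theta\|_{\mathbb Z}\ge\frac12\|ka/q\|_{\mathbb Z}$. Each residue class occurs at most $3P/q$ times. These $k$ therefore contribute at most

$$\frac{CP}q\sum_{j\ge1}\frac1{nP+Mj^2/q^2}\le\frac{CP}q\min\left\{\frac{q^2}M,\frac q{(nPM)^{1/2}}\right\}\le CU(P).$$

If $k=jq\le P$, then $\|k\theta\|_{\mathbb Z}=j\|q\theta\|_{\mathbb Z}$, so $\lambda_k\ge j\lambda_q$. Such $k$ occur only when $q\le P$, and they contribute at most $C/\lambda_q$ to the block. Summing over the blocks finishes the proof. ∎

A direct comparison shows that $e_0=2\beta\max\{s/(2\beta+2),(s+1)/(4\beta+1)\}$. Thus $U(Q)=Q^{-2\beta}$ at $Q=n^{e_0/(2\beta)}$. Lemma 4 and the bound $H(Q)\le Q/n$ now give

$$Q_n\to\infty,\qquad Q_n\le Cn^{e_0/(2\beta)}=o(1/\ell). \tag{11}$$

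*Proof of Theorem 3.* Write $Q=Q_n$ and identify the square with the torus. Let $\Gamma_\pm$ be the lines $x_2=x_1\pm\theta/2$. The weight $\Omega=1/(v+\rho^2)$ is a periodic function of $y=x_2-x_1$. It is of order $1/(u^2+\rho^2)$, where $u$ is the signed vertical distance to the nearer of $\Gamma_\pm$.

*Upper bound.* If $g_1,g_2$ have Fourier coefficients $a_k,b_k$, then

$$\int g^2\Omega=\sum_k\int_0^1|a_ke^{-2\pi iky}+b_k|^2\,\Omega(y)\,dy. \tag{12}$$

Let $0<|k|\le Q$. On an interval of length $1/|k|$ starting at $\theta/2$ we have $\Omega\ge ck^2$, so the $k$th term is at least $c|k||a_k|^2$. Pairing the points $y=\pm\theta/2+u$ for $|u|\le\rho$ shows that it is also at least $c\rho^{-1}\|k\theta\|_{\mathbb Z}^2|a_k|^2$. Hence it is at least $c\lambda_{|k|}|a_k|^2/n$.

Let $\chi$ be smooth, even, equal to $1$ near $0$, and supported in $(-1,1)$. Put

$$r(x)=\sum_{k\ne0}\chi(k/Q)e^{2\pi ik(x-z_1)} .$$

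By Poisson summation, $1+r$ is the periodization of a Schwartz kernel of infinite order with bandwidth $1/Q$. The periodic extension of $m_1$ is bounded, has mean zero, and has $\beta$ bounded derivatives near $z_1$. Thus $\int rm_1=m_1(z_1)+O(Q^{-\beta})$.

By the bound on the terms of (12) and the Cauchy–Schwarz inequality,

$$\left(\int rg_1\right)^2\le CnH(Q-1)\int g^2\Omega .$$

The Riesz representation theorem therefore supplies a function $w$ such that $\int wg=\int rg_1$ for all square integrable additive $g$, and

$$\int w^2(v+\rho^2)\le CnH(Q-1)\le CnQ^{-2\beta}.$$

The last step uses the minimality of $Q$.

In the square the zero set consists of four segments of slope $1$. Apply Lemma 3 to half of the sample near each segment, and set $\tilde\mu=0$ elsewhere. Then $E(\tilde\mu-\mu)^2\le C(v+\rho^2)$ at every point. With the other $n_2$ observations form the control variate estimator, in the manner of Bakhvalov (1959),

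$$T=\int w\tilde\mu+\frac1{n_2}\sum_iw(X_i)\{Y_i-\tilde\mu(X_i)\}.$$

Given the first half, its mean is $\int w\mu=\int rm_1$. Its variance is at most $Cn^{-1}\int w^2(v+\rho^2)$. Hence $R_n\le CQ^{-2\beta}$.

*Lower bound.* Write $H=H(Q)\ge Q^{-2\beta}$, and define

$$G(x)=\frac1H\sum_{k=1}^Q\frac{\cos2\pi k(x-z_1)}{\lambda_k},\qquad g(x)=G(x_1)-G(x_2-\theta/2).$$

Then $G(z_1)=1$, $\int G=0$ and $\|G^{(r)}\|_\infty\le(2\pi Q)^r$. The function $g$ vanishes on $\Gamma_+$. On $\Gamma_-$ it equals $\Delta(x_1)$, where $\Delta(x)=G(x)-G(x-\theta)$.

We have $\sin^2\pi k(y-\theta/2)\le C\|k\theta\|_{\mathbb Z}^2+C\min(1,k^2u^2)$. The integral of this against $\Omega$ is at most $C\lambda_k/n$. Parseval's identity and $\rho Q\le1$ now give

$$n\int g^2\Omega+M\|\Delta\|_2^2+n\rho\|G'\|_2^2\le C/H. \tag{13}$$

The observations closest to $\Gamma_-$ carry more information about $g$ than (13) suggests. We add nuisance parameters that allow the discrepancy $\Delta$ to be moved away from them.

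Let $N=\lceil1/\ell\rceil$. Take a smooth partition of unity $\psi_1,\dots,\psi_N$ on the circle, with $\psi_i$ supported on $A_i=[(i-1)/N,(i+1)/N]$ and $\|\psi_i^{(r)}\|_\infty\le C\ell^{-r}$ for $r\le\beta$. Put

$$\Delta_i=\psi_i\Delta,\qquad d_i=\max_{0\le r\le\beta}\ell^r\|\Delta_i^{(r)}\|_\infty .$$

Each $d_i$ is positive, because $\Delta$ is a nonzero trigonometric polynomial. Apply the inequality $\sup_{A_i}F^2\le C\ell^{-1}\int_{A_i}(F^2+\ell^2F'^2)$ to the derivatives of $\Delta$. Since $\Delta$ has degree at most $Q\le1/\ell$, we obtain

$$\rho^{-2}\sum_id_i^2\le\frac{C\|\Delta\|_2^2}{\ell\rho^2}=CM\|\Delta\|_2^2\le C/H. \tag{14}$$

Let $\varphi_{i0}=0$, $\varphi_{i1}=\Delta_i(x_1)$ and $\varphi_{i2}=\Delta_i(x_2+\theta/2)$. Consider the family

$$tg+\sum_i(t_{i1}\varphi_{i1}+t_{i2}\varphi_{i2}),\qquad|t|\le cQ^{-\beta},\quad|t_{ij}|\le c\rho/d_i .$$

For small $c$ it lies in $\mathcal F$, once the means are moved into $\alpha$. On this family $m_1(z_1)=t+O(\rho)$.

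Call a point *near* $\Gamma_\pm$ if it has the form $(x_1,x_1\pm\theta/2+u)$ with $|u|\le\rho$. For each $i$ define three regions, which are disjoint for large $n$:

- $C_{i0}$ consists of the points near $\Gamma_-$ with $x_1\in A_i$;
- $C_{i1}$ consists of the points near $\Gamma_+$ with $x_1\in A_i$;
- $C_{i2}$ consists of the points near $\Gamma_+$ with $x_1\in A_i-\theta$.

Let $J_{ij}$ be the sum of $u^{-2}$ over the observations in $C_{ij}$, and let $j(i)$ minimize $J_{ij}$ over $j\in\{0,1,2\}$.

The counts $N_{ij}$ in these regions are binomial with bounded means. Given the counts, the values $|u|/\rho$ are independent and uniform on $[0,1]$. If $\rho^2J_{ij}>y$, then one of these values is below $(N_{ij}/y)^{1/2}$. This has conditional probability at most $N_{ij}^{3/2}y^{-1/2}$. Multiplying over the three regions and averaging gives $P\{\rho^2J_{i,j(i)}>y\}\le Cy^{-3/2}$. Hence

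$$EJ_{i,j(i)}\le C\rho^{-2}. \tag{15}$$

We apply Lemma 1 in the direction $q=g-\sum_i\varphi_{i,j(i)}$, and claim that

$$E\sum_l\frac{q(X_l)^2}{v(X_l)}\le C/H. \tag{16}$$

At points that are not near $\Gamma_\pm$ we have $1/v\le C\Omega$. The supports overlap boundedly, so $q^2\le Cg^2+C\sum_i(\varphi_{i1}^2+\varphi_{i2}^2)$. Also $n\int\varphi_{ij}^2\Omega\le Cn\ell d_i^2/\rho=Cd_i^2/\rho^2$. By (13) and (14), these points contribute at most $C/H$.

For a near point $x$, let $x^0$ be its vertical projection onto the line. Here $v\asymp u^2$. Integrating $\partial q/\partial x_2$ from $x^0$ to $x$, and bounding the result uniformly over the choices $j(i)$, gives

$$E\sum_{\text{near}}\frac{\{q(X_l)-q(X_l^0)\}^2}{u_l^2}\le Cn\rho\left(\|G'\|_2^2+\ell^{-1}\sum_id_i^2\right)\le C/H,$$

since $n\rho/\ell=\ell^{-2}\le\rho^{-2}$. On the two lines,

$$q|_{\Gamma_-}=\sum_{j(i)=0}\Delta_i(x_1),\qquad q|_{\Gamma_+}=-\sum_{j(i)=1}\Delta_i(x_1)-\sum_{j(i)=2}\Delta_i(x_1+\theta).$$

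It follows that $\sum_{\text{near}}q(X_l^0)^2/u_l^2\le C\sum_id_i^2J_{i,j(i)}$. By (14) and (15), this has expectation at most $C/H$, which proves (16).

The prior term in Lemma 1 is at most $CQ^{2\beta}+C\rho^{-2}\sum_id_i^2$. By (14), (16) and Jensen's inequality, every estimator of $t$ has maximum risk at least $c/(H^{-1}+Q^{2\beta})\ge cQ^{-2\beta}$. Finally, $\rho=o(Q^{-\beta})$ by (11), so the same bound holds for $m_1(z_1)$. ∎

*Proof of Corollary 1.* The first assertion follows from (11) and Theorem 3.

For rational $\theta$ we have $\lambda_k\ge nk$, with equality at the multiples of the denominator. Thus $H(Q)\asymp n^{-1}\log Q$ for large $Q$, which gives (i).

For badly approximable $\theta$ we have $\lambda_k\ge nk+cM/k^2$, so $\lambda_k^{-1}\le CU(k)$. Lemma 4 then gives $H\asymp U$, and (ii) follows.

For (iii) put $Z_n=\max_k\min(k^{-2\beta},\lambda_k^{-1})$. Any integer $Q\ge\max\{k,\lambda_k^{1/(2\beta)}\}$ satisfies $H(Q)\ge Q^{-2\beta}$, so $Q_n^{-2\beta}\ge cZ_n$. Conversely, Lemma 4 gives

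$$Q_n^{-2\beta}\le CU(Q_n)+C(\log n)\max_{k\le Q_n}\lambda_k^{-1}.$$

If the first term on the right is the larger, then $Q_n^{-2\beta}\le Cn^{-e_0}$. Otherwise $Q_n^{-2\beta}\le CZ_n\log n$. So $R_n$ is within a logarithmic factor of $\max(n^{-e_0},Z_n)$.

Write $k=n^y$ and note that, for finite $\tau'>0$,

$$\min_{y\ge0}\max\{2\beta y,\ 1+y,\ s-2\tau'y\}=e(\tau').$$

If $\tau'>\tau$, then $\|k\theta\|_{\mathbb Z}\ge ck^{-\tau'}$ for all $k$, so $Z_n\le Cn^{-e(\tau')}$. When $\tau=\infty$ we use $Z_n\le1/n$ instead.

If $\tau'<\tau$, then $\|k\theta\|_{\mathbb Z}\le k^{-\tau'}$ for infinitely many $k$. For these $k$ take $n=\lceil k^{1/y}\rceil$, where $y>0$ is the minimizer above. Along this sequence $Z_n\ge cn^{-e(\tau')}$. Letting $\tau'\to\tau$ proves (iii). ∎
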